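# A SHORT PROOF THAT EQUAL PAY IS OPTIMAL IN CROWD-BASED ESTIMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose a budget is divided among equal-quality crowdworkers who accept a task independently, following a common logit choice model. Those who accept observe a parameter in uniform noise, and the midrange of their reports is the estimate. Song, Phua, and Varshney showed that mean-squared error (MSE) is minimized by a homogeneous allocation, in which all positive payments are equal. We prove this from a single application of the law of total probability, written in terms of acceptance odds. For real-valued payments, we also show that *every* best allocation is homogeneous, except at no more than one value of the budget, where ties can occur. For whole-cent payments, the same argument gives a best allocation whose positive payments differ by at most one cent.

***Index Terms***— Bernoulli sums, crowdsourcing, logit choice, payment allocation

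## 1. INTRODUCTION

Ever since Chebyshev's 1846 proof of the law of large numbers for unequally likely trials [1], a recurring question has been which success probabilities make a count of successes most favorable. Song, Phua, and Varshney [2] met this question in paid crowd work. There the successes are workers who accept an estimation task, and their probabilities are bought from a fixed budget. The main result [2, Thm. 2] is that the best allocation is *homogeneous*, so the platform need only decide how many workers to pay.

The argument in [2], the only earlier proof we know of, begins with a population of two. It invokes an identity between reciprocal secant slopes of the logistic curve, expands and factors a difference of MSEs, and examines the sign of the result. Larger populations are covered by a reduction that is only indicated.

This paper replaces those steps with one observation: moving money between two workers preserves the *product of their acceptance odds*. The MSE is then a constant plus a fraction whose numerator does not move. This holds at once for every population size, and requires neither the slope identity nor any computation with the midrange error. The same formula determines when ties occur.

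Varying two coordinates at a time is the classical method of Chebyshev [1] and Hoeffding [3], who fix the sum of the success probabilities; see [4, 5] for the related theory of symmetric multi-affine functions. Breaking ties by choosing an optimizer with the fewest interior coordinates is also standard, e.g. [6, Lem. 2.1]. We borrow both ideas. The closest general result is due to Arnosti and Ma [7, Thm. 4]: the expectation of a function of a Bernoulli sum, subject to one feasible equality constraint of the same form, has a minimizer with all probabilities in $\{0,p,1\}$ for some $p$. A logit budget is such a constraint, since it fixes the ratio between the probabilities that everyone accepts and that no one does. None of these results is invoked below.

## 2. ONE PLATFORM OF EQUAL-QUALITY WORKERS

The model is that of [2, Sec. 2]. There are $N_0$ workers and a budget $B>0$. An *allocation* is a vector $\vec c=(c_1,\ldots,c_{N_0})$ of nonnegative reals with sum $B$. Payments vary continuously, as in the proof in [2]; discrete payments are treated in Section 3.1. Worker $i$ accepts with probability $q(c_i)$, where

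$$q(c)=\frac{e^{c/s-b}}{e^{c/s-b}+M},\qquad c\ge 0,$$

for constants $s,M>0$ and $b\in\mathbb R$. The acceptance indicators $X_1,\ldots,X_{N_0}$ are independent, and $N$ is their sum. With uniform noise of width $\alpha>0$, the objective is

$$\mathsf{mse}(\vec c)=\mathbb E\,g(N),\qquad g(n)=\frac{\alpha^2}{2(n+1)(n+2)}.$$

Here $g(n)$ is the MSE of the midrange of $n\ge1$ reports, and $g(0)=\alpha^2/4$ is the convention of [2].

An allocation is *best* if it minimizes $\mathsf{mse}$. Worker $i$ is *paid* if $c_i>0$, and an allocation is *homogeneous* if all paid workers receive the same amount.

**Theorem 1** *Fix $N_0$, $b$, $s$, $M$, and $\alpha$.*

*(a) For every budget, some best allocation is homogeneous.*

*(b) For every budget, with at most one exception, all best allocations are homogeneous. A best allocation that is not homogeneous pays exactly two workers.*

Part (a) is the conclusion that the argument of [2] delivers. Part (b) covers the stronger reading of [2, Thm. 2], and we will see that its exception cannot be removed. Both parts rest on the next statement.

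**Theorem 2** *With $c_1+c_2$ and $c_3,\ldots,c_{N_0}$ held fixed, the MSE is a constant or strictly monotone function of the gap $|c_1-c_2|$.*

To see this, put $\kappa=e^{-b}/M$ and

$$w_i=\frac{q(c_i)}{1-q(c_i)}=\kappa e^{c_i/s},\qquad a_j=\mathbb E\,g(j+X_3+\cdots+X_{N_0}).$$

The count $X_1+X_2$ equals $0,1,2$ with probabilities proportional to $1,\ w_1+w_2,\ w_1w_2$. Conditioning on it gives

$$\mathsf{mse}(\vec c)=a_1+\frac{(a_0-a_1)+(a_2-a_1)\,w_1w_2}{1+(w_1+w_2)+w_1w_2}.\tag{1}$$

The $a_j$ are fixed, and so is $w_1w_2=\kappa^2e^{(c_1+c_2)/s}$. The only quantity in (1) that moves is

$$w_1+w_2=2\sqrt{w_1w_2}\,\cosh\frac{c_1-c_2}{2s},$$

which increases strictly with the gap. So the MSE is constant if the numerator in (1) is zero, and strictly monotone otherwise. ∎

For Theorem 1(a), note that best allocations exist, because $\mathsf{mse}$ is continuous on a compact simplex. Take one with the fewest paid workers, and suppose two of its positive payments differ, say $c_1$ and $c_2$. Their gap lies strictly inside its range $[0,c_1+c_2]$. A strictly monotone function has no interior minimum, so the function in Theorem 2 is constant. Replacing $(c_1,c_2)$ by $(c_1+c_2,0)$ therefore gives a best allocation with fewer paid workers, a contradiction. ∎

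This completes the proof that homogeneous payment is optimal. It used no property of $g$. To deal with ties, we need only that $g$ is strictly decreasing.

For Theorem 1(b), take any best allocation with two unequal positive payments, say $c_1$ and $c_2$. As above, the function in Theorem 2 is constant, so the numerator in (1) is zero. Thus every division of $c_1+c_2$ between these two workers is best, and

$$\mathsf{mse}(\vec c)=a_1=\mathbb E\,g(1+N-X_1-X_2).\tag{2}$$

By symmetry, the analogue of (2) holds for any two unequal positive payments in any best allocation.

Suppose a third worker is paid, say $c_3>0$. Redivide $c_1+c_2$ so that $c_1,c_2,c_3$ are positive and distinct; the allocation is still best. Apply (2) to the pairs $\{1,2\}$ and $\{1,3\}$ and subtract. With $R=X_4+\cdots+X_{N_0}$,

$$\begin{aligned}0&=\mathbb E\,g(1+X_3+R)-\mathbb E\,g(1+X_2+R)\\&=\big(q(c_3)-q(c_2)\big)\;\mathbb E\big[g(2+R)-g(1+R)\big].\end{aligned}$$

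This is impossible, since $q$ and $g$ are strictly monotone. Hence exactly two workers are paid. Then $c_1+c_2=B$, the numbers $a_0>a_1>a_2$ do not depend on $B$, and the vanishing of the numerator in (1) reads

$$\kappa^2e^{B/s}=\frac{a_0-a_1}{a_1-a_2}.$$

At most one $B$ satisfies this equation. ∎

The exception does occur. For $N_0=2$, $b=0$, and $s=M=1$, formula (1) becomes

$$\mathsf{mse}(c_1,c_2)=\frac{\alpha^2}{24}\left[2+\frac{4-e^{B}}{(1+e^{c_1})(1+e^{c_2})}\right].\tag{3}$$

If $B>\ln4$, the even split is the only best allocation. If $B<\ln4$, one worker should receive everything, which is why homogeneity must allow unpaid workers. If $B=\ln4$, all allocations tie.

Theorem 2 also yields [2, Thm. 3], with ties made explicit. Among allocations $(x,2B'-x,c_3,\ldots,c_{N_0})$ with $0\le x\le 2B'$, either all have the same MSE, or the set of minimizing $x$ is exactly $\{B'\}$ or exactly $\{0,2B'\}$.

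## 3. DISCRETE PAYMENTS AND VARIABLE-QUALITY WORKERS

Two further settings in [2] are covered by the same argument.

### 3.1. Whole-Cent Model

Keep the model of Section 2, but require the budget and all payments to be integers. Exact homogeneity can now fail: by (3), the best allocations in that example with $B=3$ are $(1,2)$ and $(2,1)$. Rounding is the only obstruction.

**Theorem 3** *Among integer allocations of an integer budget, there is a best one whose positive payments differ by at most one.*

For the proof, take a best integer allocation with the fewest paid workers, and suppose $c_2>0$ and $c_1\ge c_2+2$. The split $(c_1-1,c_2+1)$ has a smaller gap, and $(c_1+c_2,0)$ has a larger one. Neither lowers the MSE, so the function in Theorem 2 is constant. The second split is then best and pays fewer workers, a contradiction. ∎

### 3.2. Two-Platform Model

In [2, Sec. 4], experts and amateurs work on separate platforms that share a budget. The MSE of the combined estimate is the expectation of a function of the two participant counts. We return to real-valued payments.

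**Theorem 4** *Let two platforms with finite populations share a budget, each with its own logit parameters, and let all workers decide independently. For any real-valued loss depending only on the two participant counts, some allocation minimizing the expected loss is homogeneous within each platform.*

Indeed, let workers 1 and 2 belong to the same platform, and let $a_j$ be the expected loss given $X_1+X_2=j$. These numbers do not depend on $c_1$ or $c_2$, so (1) and Theorem 2 hold for the expected loss. As in Theorem 1(a), a minimizer with the fewest paid workers cannot have two unequal positive payments on one platform. ∎

## 4. CONCLUSION

Under a common logit choice model, a transfer between two workers leaves the product of their odds unchanged. The expected loss is therefore monotone in the gap between their payments, and the optimality of homogeneous payment follows. The midrange estimator and the uniform noise play no part in this: a homogeneous optimum exists for any loss that depends only on how many workers accept. The particular loss matters in deciding how many workers to pay, and in whether ties occur.
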